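# FACETS OF THE BIPARTITE SUBGRAPH POLYTOPE OF GRAPHS WITH ONE CROSSING

Claude

*Autonomous unpublished manuscript*

For a planar graph $G$, the bipartite subgraph polytope $P_B(G)$ is described by bounds and odd cycle constraints. We ask what a single crossing can do to this description. For graphs with crossing number one, $n$ nodes and the maximum number $3n-5$ of edges, we show that the rank inequality on all edges defines a facet exactly when the graph is 4-connected and Eulerian. The odd bicycle wheels are a special case. We then show that the largest facet coefficient over all $n$-node graphs with crossing number one is $2^{\Theta(n)}$, and that some of these graphs have facets of Chvátal rank $\Omega(n)$ with respect to the odd cycle constraints. Both lower bounds hold for graphs of maximum degree three and bounded pathwidth.

## 1. Introduction and notation

This paper is about the facets that appear in the bipartite subgraph polytope when a graph just fails to be planar. For planar graphs, bounds and odd cycle constraints suffice, cf. Barahona (1983). Barahona, Grötschel and Mahjoub (1985) found further facets, among them the odd bicycle wheel inequalities, which have 0/1 coefficients and Chvátal rank one. They were led to these by graphs that become planar when a node is deleted, a class on which the max-cut problem is NP-hard.

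A bicycle wheel is much closer to planarity than that, since it can be drawn with one crossing. For such graphs the max-cut problem splits into two planar problems and is solvable in polynomial time. It is therefore natural to ask whether the bicycle wheels are typical. Which rank facets can one crossing create, and do all facets keep small coefficients and small Chvátal rank?

In §3 we answer the first question for supports with the maximum number of edges. The answer to the second is no. In §§4 and 5 we construct graphs with $O(k)$ nodes and one crossing that have a facet with a coefficient at least $2^{k-5}$ and Chvátal rank at least $\lfloor k/8\rfloor$. The upper bound of §2 shows that this growth of the coefficients is best possible up to the constant in the exponent. The results of §§2, 4 and 5 also hold for the cut polytope.

The closest earlier results point the other way. The cut polytope has only $0,\pm1$ facets for graphs with no $K_5$ minor (Barahona and Mahjoub 1986) and for graphs with no $K_{3,3}$ minor (Chimani, Juhnke-Kubitzke, Nover and Römer 2019). The facets on squares of odd cycles found by Poljak and Turzík (1992) also have one crossing and 0/1 coefficients. On the other hand, the coefficients of order $n^2$ obtained by Barahona, Grötschel and Mahjoub live on complete graphs. So do the facets of linear Chvátal rank that they conjectured and that Chvátal, Cook and Hartmann (1989) established. We know of no earlier example with exponential coefficients or unbounded Chvátal rank on graphs of bounded crossing number. For complicated facets of another tractable problem, see Nägele, Nöbel and Zenklusen (2026).

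Graphs $G=[V,E]$ are simple, except that loops and multiple edges are kept when nodes are identified or duals are formed. A graph is *Eulerian* if all its degrees are even. The *cut* $\delta(W)$ is the set of edges with exactly one endnode in $W$. We write $x^F$ for the incidence vector of $F$, $x(F)$ for $\sum_{e\in F}x_e$, and $\triangle$ for symmetric difference. A *bicycle $p$-wheel* consists of a cycle of length $p$ and two adjacent nodes joined to all nodes of the cycle.

The polytopes $P_B(G)$ and $\mathrm{CUT}(G)$ are the convex hulls of the incidence vectors of the bipartite edge sets and of the cuts, respectively. Both are full-dimensional. Hence each facet has a unique *primitive* defining inequality $a^Tx\le\alpha$, in which $a$ is integral with greatest common divisor one, and then $\alpha$ is integral too. We put $\|a\|=\max_e|a_e|$. The relaxation $P_C(G)$ is defined by $0\le x\le1$ and $x(C)\le|C|-1$ for all odd cycles $C$. The *rank* $r(E)$ is the largest size of a bipartite subset of $E$.

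## 2. Planar duality and an upper bound on the coefficients

We identify the edges of a plane graph $G$ with those of its dual $G^*$. A *$T$-join* is an edge set whose nodes of odd degree are exactly those of $T$. The cuts of $G$ are the $\emptyset$-joins of $G^*$, a fact that underlies the planar max-cut algorithm of Hadlock (1975). Thus, if $S$ is a $T$-join of $G^*$, then

$$\{S\triangle\delta(W)\mid W\subseteq V\}\ \text{ is the set of all $T$-joins of } G^*. \tag{2.1}$$

We use the following theorem of Edmonds and Johnson (1973). For its uncrossed form, see Schrijver (2003, Chapter 29).

**THEOREM 2.2.** *Suppose a graph has a $T$-join, and let $w\ge0$ be edge weights. The minimum weight of a $T$-join equals the maximum of $\sum_U\lambda_U$, where $U$ ranges over the node sets with $|U\cap T|$ odd, $\lambda\ge0$, and $\sum_{U:\,e\in\delta(U)}\lambda_U\le w_e$ for every edge $e$. Some optimal $\lambda$ has laminar support.*

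The next proof removes the crossing by a case distinction, as in the max-cut algorithm of Dahn, Kriege and Mutzel (2018).

**THEOREM 2.3.** *Let $G$ have $n$ nodes and crossing number at most one. Every primitive facet defining inequality $a^Tx\le\alpha$ of $P_B(G)$ or $\mathrm{CUT}(G)$ satisfies $\|a\|\le2^{O(n)}$.*

PROOF. Let $m=|E|\le3n$. There are two nodes $u,v$ whose identification gives a planar graph $G'$ with edge set $E$. If $G$ is planar, take the ends of an edge. Otherwise take one end of each crossing edge. A drawing of $G'$ is then obtained by turning the crossing into a node and contracting its edges to $u$ and $v$.

Let $S=\{e\mid a_e\ge0\}$. Put $y_e=1-x_e$ for $e\in S$ and $y_e=x_e$ otherwise. The inequality becomes $w^Ty\ge\tau$, with $w_e=|a_e|$ and $\tau\ge0$. For $P_B(G)$ we may assume $S=E$, because every facet other than $x_e\ge0$ has nonnegative coefficients.

The cuts of $G$ are the sets $C$ and $\delta_G(u)\triangle C$, where $C$ is a cut of $G'$. By (2.1), their $y$-vectors are the incidence vectors of the $T_1$-joins and the $T_2$-joins of the dual of $G'$, for suitable $T_1,T_2$. Apply Theorem 2.2 to $w$ and $T_i$, and let $\mathcal L_i$ be the laminar support obtained. The dual has at most $m+1$ nodes, so $|\mathcal L_i|\le2m+2$.

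Regard the whole node set of the dual as a root above $\mathcal L_i$. Let $U^+$ be the parent of $U$, and let $U(p)$ and $U(p,q)$ be the smallest sets containing $p$ and $\{p,q\}$. Introduce variables $w'$, $\tau'$ and $h^i_U$ for $U\in\mathcal L_i$, with $h^i=0$ at the root. Let $Z$ be the cone defined, for $i=1,2$, by

$$
\begin{aligned}
&h^i_U-h^i_{U^+}\ge0 &&\text{for all }U\in\mathcal L_i,\\
&h^i_{U(p)}+h^i_{U(q)}-2h^i_{U(p,q)}\le w'_e&&\text{for all dual edges }e=pq,\\
&0\le\tau'\le\sum_{U\in\mathcal L_i}(h^i_U-h^i_{U^+}).
\end{aligned}
$$

These conditions say that $\lambda_U=h^i_U-h^i_{U^+}$ is feasible in Theorem 2.2 for the weights $w'$ and has value at least $\tau'$. Hence every point of $Z$ gives a valid inequality $w'^Ty\ge\tau'$, and some point gives our inequality.

All variables are nonnegative on $Z$, so this point is a sum of points on extreme rays. Each summand gives an inequality that is tight on our facet. A summand with $w'\ne0$ therefore has $w'$ proportional to $w$. By Cramer's rule and primitivity, $\|w\|$ is at most the largest absolute value of a subdeterminant of the system.

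Two rows of the system have Euclidean norm at most $4m+5$. There are at most $6m+5$ other rows, each of norm at most 3. Hadamard's inequality gives $\|a\|\le(4m+5)^2\,3^{6m+5}$. ∎

## 3. Rank facets with one crossing

A graph with crossing number one and $n$ nodes has at most $3n-5$ edges. The bicycle wheels attain this bound.

**THEOREM 3.1.** *Let $G=[V,E]$ have crossing number one, $n$ nodes and $3n-5$ edges. Then $x(E)\le r(E)$ defines a facet of $P_B(G)$ if and only if $G$ is 4-connected and Eulerian. In that case $r(E)=2n-4$, and the inequality also defines a facet of $\mathrm{CUT}(G)$.*

PROOF. Let $v_1v_3$ and $v_2v_4$ be the crossing edges. Turning the crossing into a node $z$ gives a simple plane graph $G^\times$ with $n+1$ nodes and $3(n+1)-6$ edges, that is, a triangulation. In particular $e_i=v_iv_{i+1}$ is an edge for each $i$ modulo 4.

Call the $2n-6$ faces not containing $z$ *cells*, and let $f_i$ be the cell containing $e_i$. The four cells $f_i$ are distinct, since $v_1v_3$ and $v_2v_4$ are not edges of $G^\times$. Let $H$ be the subgraph of the dual induced by the cells.

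Call a set $Y$ of noncrossing edges a *cover* if it contains one or three edges of every cell. By (2.1), applied to $G^\times-z$, the covers are exactly the sets of noncrossing edges missed by a cut. The *type* of $Y$ is $I=\{i\mid e_i\in Y\}$. The corresponding cut misses $v_1v_3$ exactly when $|I\cap\{1,2\}|$ is even, and it misses $v_2v_4$ exactly when $|I\cap\{2,3\}|$ is even. If $\mu$ cells have three edges in $Y$, then $2|Y|=2n-6+2\mu+|I|$. So the size of the cut is

$$
\begin{cases}
2n-3-\mu&\text{if }I=\{1,3\}\text{ or }\{2,4\},\\
2n-4-\mu&\text{if }I=\emptyset\text{ or }\{i,i+1\},\\
2n-6-\mu&\text{if }I=\{1,2,3,4\}.
\end{cases}\tag{3.2}
$$

Next, $G$ is 4-connected if and only if every triangle of $G^\times$ bounds a face. Indeed, a nonfacial triangle avoids $z$ and has nodes on both sides. The side containing $z$ also contains some $v_i$, so the triangle separates $G$. Conversely, if all triangles are facial then the triangulation $G^\times$ is 4-connected. So is $G$, because the neighbours of $z$ are pairwise adjacent in $G$.

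For a nonempty set $X$ of cells, let $\partial X$ be the set of edges lying in exactly one cell of $X$. This is a nonempty Eulerian subgraph of $G^\times$. Hence, if $G$ is 4-connected,

$$|\partial X|\ge3,\quad\text{with equality only if }|X|=1. \tag{3.3}$$

*Necessity.* Suppose that $x(E)\le r(E)$ defines a facet. Its vertices are the maximum cuts.

Assume that $G^\times$ has a nonfacial triangle $D$, and let $E'\ne\emptyset$ be the set of edges strictly on the side of $D$ not containing $z$. For each of the four cuts of $D$, consider the largest number of edges of $E'$ in a cut extending it. The four cuts are affinely independent, so these numbers are the values of an affine function $g$ on $\mathbb R^D$. Every maximum cut satisfies $x(E')=g(x|_D)$. This nontrivial equation does not involve the crossing edges, a contradiction. (This is the triangle gluing argument of Barahona (1983).) Thus $G$ is 4-connected.

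By planarity, $x(E\setminus\{v_1v_3\})\le2n-4$ is valid. Adding $x_{v_1v_3}\le1$ shows that $x(E)\le2n-3$ is valid and does not define a facet. Hence $r(E)\le2n-4$. By (3.2), the graph $H-f_1-f_3$, which has even order, has no perfect matching. Tutte's theorem gives a set $X\supseteq\{f_1,f_3\}$ such that $H-X$ has at least $|X|$ components.

The sets $\partial C$ of these components are disjoint. Each of their edges is $e_2$, $e_4$, or an edge other than $e_1,e_3$ of a cell in $X$. By (3.3),

$$3|X|\le\sum_C|\partial C|\le2+(3|X|-2).$$

Equality holds throughout. So every component is a single cell, no two cells of $X$ are adjacent, and $f_2,f_4\notin X$. Colour black the cells in $X$ and the two faces at $z$ containing $e_2$ and $e_4$, and colour all other faces white. This is a proper colouring of the faces of $G^\times$, so all degrees are even.

*Sufficiency.* Let $G$ be 4-connected and Eulerian. All cuts have even size, so $r(E)\le2n-4$ by (3.2). The faces of $G^\times$ can be properly 2-coloured. Hence $H$ is bipartite, with classes $X_1\supseteq\{f_1,f_3\}$ and $X_2\supseteq\{f_2,f_4\}$. Counting the edges of $H$ gives $|X_1|=|X_2|$.

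For $\emptyset\ne S\subseteq X_2$, let $\Gamma(S)$ be its set of neighbours in $H$, and put $h=|S\cap\{f_2,f_4\}|$. By (3.3),

$$4\le|\partial(S\cup\Gamma(S))|=3(|\Gamma(S)|-|S|)+2h. \tag{3.4}$$

For each of $h=0,1,2$ this gives $|\Gamma(S)|+h\ge|S|+2$. Attach new nodes $g_2,g_4$ to $f_2,f_4$ by edges representing $e_2,e_4$. By Hall's theorem, the resulting graph has a perfect matching after any two nodes of $X_1\cup\{g_2,g_4\}$ are deleted. We obtain three kinds of covers, all belonging to cuts of size $2n-4$.

(i) Deleting $g_2,g_4$ gives a perfect matching of $H$, that is, a cover of type $\emptyset$ with $\mu=0$.

(ii) Deleting $f_i$, $i\in\{1,3\}$, and one of $g_2,g_4$, and then adding $e_i$ to the matching, gives covers of all four types $\{j,j+1\}$ with $\mu=0$.

(iii) Deleting two neighbours $p,p'\in X_1$ of a cell $q\in X_2$, and then adding $pq$ and $p'q$, gives a cover of type $\{2,4\}$ in which only $q$ has three edges. By symmetry, each $q\in X_1$ has such a cover of type $\{1,3\}$.

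Moreover, every edge $pq$ of $H$, with $q\in X_2$, lies in a perfect matching of $H$. Otherwise Hall's theorem gives a nonempty $S\subseteq X_2\setminus\{q\}$ with $|\Gamma(S)|\le|S|$. By (3.4), $\partial(S\cup\Gamma(S))$ is then a 4-cycle containing $e_2$ and $e_4$. This cycle must be $\{e_1,e_2,e_3,e_4\}$. So $S\cup\Gamma(S)$ contains all cells, contradicting $q\notin S$.

Now suppose that $b^Ty=\beta$ holds for $y=\mathbf 1-x$ whenever $x$ is the incidence vector of a maximum cut. We must show that $b$ is constant.

The perfect matching polytope of the bipartite graph $H$ contains a strictly positive point, so its affine hull is given by the degree equations. By (i), there are numbers $\pi_p$ with $b_{pq}=\pi_p+\pi_q$ on the edges of $H$. Comparing the covers in (iii) shows that $\pi$ is constant on $X_1$ and on $X_2$. After adding a constant on $X_1$ and subtracting it on $X_2$, we may assume that $\pi_p=\rho/2$ for all cells.

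Put $\theta_i=b_{e_i}-\rho/2$ and $\beta'=\beta-\sum_p\pi_p$. The covers in (iii), (ii) and (i) give

$$
\begin{aligned}
\theta_1+\theta_3&=\theta_2+\theta_4=\beta'-\rho,\\
\theta_1+\theta_2&=\theta_3+\theta_4=\beta'-b_{v_1v_3},\\
\theta_2+\theta_3&=\theta_1+\theta_4=\beta'-b_{v_2v_4},\\
\beta'&=b_{v_1v_3}+b_{v_2v_4}.
\end{aligned}
$$

Thus all $\theta_i$ are equal, $b_{v_1v_3}=b_{v_2v_4}=\rho$, $\beta'=2\rho$ and $\theta_i=\rho/2$. Hence $b_e=\rho$ for all $e\in E$. The maximum cuts therefore span the hyperplane $x(E)=2n-4$, which proves the claim for both polytopes. ∎

## 4. Facets with exponentially large coefficients

The facets of §3 come from matchings in a bipartite dual graph. We now use a nonbipartite dual, built from identical stages, each of which forces a slack to double.

**THEOREM 4.1.** *For every $k\ge6$ there is a graph $G_k$ with at most $100k$ nodes, crossing number one, maximum degree three and pathwidth bounded by an absolute constant, such that each of $P_B(G_k)$ and $\mathrm{CUT}(G_k)$ has a primitive facet defining inequality $a^Tx\le\alpha$ with $\|a\|\ge2^{k-5}$.*

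We first define a plane graph $H_k$. It has $k$ *stages*, and stage $j$ has nodes $1_j,\dots,8_j$. When $j$ is fixed we drop the index and use primes for stage $j+1$. The edges within a stage are

$$12,\ 23,\ 34,\ 45,\ 56,\ 16,\ 14,\ 27,\ 37,\ 58,\ 78,$$

and consecutive stages are joined by $21'$, $76'$ and $86'$. They form a vertical strip, as in Figure 4.1.

```
1-------------6
| \           |
|   \         |
|     4-------5
|     |       |
2-----3       |
| \   |       |
|   \ |       |
|     7-------8
|        \    |
|           \ |
1'------------6'
```
FIGURE 4.1

There are five more nodes. A node $L$ to the left of the strip is joined to 1 and 2 in every stage. A node $R$ to the right is joined to 5, 6 and 8 in every stage. A node $s$ above the strip is joined to $6_1$, and a node $t$ below it is joined to $2_k$. Finally, a node $z$ in the outer face is joined to $s,L,t,R$.

The graph $H_k$ has $19k+3$ edges, and each face has at most six edges. Four faces contain $z$. Every other face meets one stage or two consecutive stages.

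Call a matching of $H_k-z$ *vertical* if it misses exactly $L$ and $R$, and *horizontal* if it misses exactly $s$ and $t$. A matching of either kind is *admissible*. Give the edges 37 and 58 of stage $j$ the weight $2^{k-j}$, and give all other edges weight zero. The *excess* $\varepsilon(M)$ of an admissible matching is its weight, reduced by $2^k$ if $M$ is vertical. Since $M$ is vertical exactly when it contains $s6_1$, the excess is a linear function of $x^M$.

**LEMMA 4.2.** *Every admissible matching has nonnegative excess.*

PROOF. This is clear for horizontal matchings, so let $M$ be vertical. For $i<k$, the node $s$ and the first $i$ stages form a set of odd size. The edges of $M$ leaving this set end in $1_{i+1}$ or $6_{i+1}$, so there is exactly one of them.

Let $j$ be the first stage whose node 2 is matched to the next stage or to $t$. In each stage $i\le j$, node 6 is matched to the previous stage or to $s$, and the nodes $1,3,5$ are matched within the stage. There, edges of weight zero join $1,3,5$ only to $2,4,6$. So $M$ contains 37 or 58 in each stage $i<j$. It contains both in stage $j$, where node 2 is also unavailable. Its weight is therefore at least $\sum_{i<j}2^{k-i}+2\cdot2^{k-j}=2^k$. ∎

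**LEMMA 4.3.** *There are horizontal matchings $M_1,\dots,M_k$ of positive excess with the following property. For each $j<k$ there are a list $\mathcal A_j$ of seven admissible matchings of excess zero and a list $\mathcal B_j$ of six admissible matchings such that*

$$x^{M_j}+\sum_{A\in\mathcal A_j}x^A=2x^{M_{j+1}}+\sum_{B\in\mathcal B_j}x^B. \tag{4.4}$$

*Moreover, some horizontal member of $\mathcal A_j$ differs from $M_{j+1}$ in exactly eight edges.*

PROOF. Let $N$ consist of the edges $12,34,56,78$ of all stages. Each matching below is the symmetric difference of $N$ with the alternating path, and possibly cycle, listed for it.

The initial dots stand for $s$ followed by $6\,5\,8\,7$ in each of the stages $1,\dots,j-1$. The final dots stand for $1\,2$ in each of the stages $j+2,\dots,k$, followed by $t$. The last column lists the edges outside $N$, omitting those that meet a node represented by dots.

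| Matching | Alternating path and cycle | Edges outside $N$ |
|---|---|---|
| $M_j$ | L 2 1 4 3 7 8 5 6 R | L2, 14, 37, 58, R6 |
| $A_1$ | … 6 5 8 7 6′ 5′ 8′ 7′ 3′ 4′ 1′ 2′ … | 58, 76′, 5′8′, 3′7′, 1′4′ |
| $A_2$ | … 6 5 4 3 7 8 6′ 5′ 8′ 7′ 3′ 4′ 1′ 2′ … | 45, 37, 86′, 5′8′, 3′7′, 1′4′ |
| $A_3$ | L 1 2 7 8 R | L1, 27, R8 |
| $A_4$ | L 2′ 1′ 2 1 6 5 R | L2′, 21′, 16, R5 |
| $A_5$ | L 2′ 1′ 6′ 5′ R; cycle 1 2 3 4 | L2′, 1′6′, R5′, 23, 14 |
| $A_6$ | L 1 2 1′ 2′ 3′ 4′ 5′ 6′ R | L1, 21′, 2′3′, 4′5′, R6′ |
| $A_7$ | L 1′ 2′ 3′ 4′ 5′ 6′ R | L1′, 2′3′, 4′5′, R6′ |
| $M_{j+1}$ | L 2′ 1′ 4′ 3′ 7′ 8′ 5′ 6′ R | L2′, 1′4′, 3′7′, 5′8′, R6′ |
| $B_1=B_2$ | … 6 5 8 7 3 4 1 2 1′ 2′ … | 58, 37, 14, 21′ |
| $B_3$ | L 1′ 2′ 3′ 4′ 5′ 6′ 7 8 R | L1′, 2′3′, 4′5′, 76′, R8 |
| $B_4$ | L 1 2 7 8 6′ 5′ R | L1, 27, 86′, R5′ |
| $B_5$ | L 2 1 6 5 R; cycle 1′ 2′ 3′ 4′ 5′ 6′ | L2, 16, R5, 2′3′, 4′5′, 1′6′ |
| $B_6$ | L 1 2 3 4 5 6 R | L1, 23, 45, R6 |

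Let $\mathcal A_j=(A_1,\dots,A_7)$ and $\mathcal B_j=(B_1,\dots,B_6)$. On each side of (4.4), the omitted edges and the edges

$$14,\ 37,\ 58,\ 21',\ 1'4',\ 2'3',\ 3'7',\ 4'5',\ 5'8',\ L1,\ L2',\ R6'$$

occur twice, and the edges

$$16,\ 23,\ 27,\ 45,\ 76',\ 86',\ 1'6',\ L2,\ L1',\ R5,\ R6,\ R8,\ R5'$$

occur once. Each side covers every node of every stage eight times, so the multiplicities also agree on $N$. This proves (4.4).

The horizontal matchings $A_3,\dots,A_7$ have weight zero. The vertical matchings $A_1,A_2$ have weight $\sum_{i\le j}2^{k-i}+2\cdot2^{k-j-1}=2^k$. Finally, $\varepsilon(M_j)=2^{k-j+1}$ and $|A_7\triangle M_{j+1}|=8$. ∎

The crossing is used to allow vertical and horizontal matchings while excluding all others. For admissible $M$, let $\overline M$ consist of $M$ and the two edges from $z$ to the nodes missed by $M$.

**LEMMA 4.5.** *There is a graph $G_k$ with at most $95k+25$ nodes, at most one crossing, maximum degree three and bounded pathwidth, in which $E(H_k)$ is identified with a set of edges, such that the following holds. The sets $C(M)=E(G_k)\setminus\overline M$, for $M$ admissible, are cuts, and their incidence vectors are exactly the vertices of a face $F$ of $P_B(G_k)$.*

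PROOF. Let $T=V(H_k)\setminus\{z\}$ and fix a vertical matching $M_0$. Then $J=\overline{M_0}$ is a $T$-join. Start from the dual $H_k^*$, in which the face corresponding to $z$ is bounded by a 4-cycle $u_1u_2u_3u_4$, and proceed as follows.

(a) Draw the diagonals $u_1u_3$ and $u_2u_4$ in this face. They give the only crossing.

(b) Subdivide once every edge not in $J$, including the diagonals. When $e\in E(H_k)$ is subdivided, one of its halves keeps the name $e$.

(c) Replace each node $u$ of $H_k^*$, of current degree $d$, by a path with $2d-1$ nodes drawn along a small circle around $u$. Attach the $d$ edges at $u$, in cyclic order, to the odd-numbered nodes of this path.

The result is $G_k$. It has maximum degree three and at most $5(19k+5)$ nodes. Call its edges outside $E(H_k)$ *auxiliary*.

Consider a bipartition of the nodes of $G_k$ that cuts all auxiliary edges. It is determined by the set $W$ of those nodes of $H_k^*$ whose odd-numbered path nodes lie on the first side. The only restriction on $W$ is that it separates neither $u_1$ from $u_3$ nor $u_2$ from $u_4$. Equivalently, the cut $\delta(W)$ of $H_k^*$ contains none or all of the four edges of $H_k$ at $z$.

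The edges of $G_k$ left uncut are those of $J\triangle\delta(W)$. By (2.1), the sets arising in this way are exactly the $T$-joins of $H_k$ whose edges at $z$ are $\{zL,zR\}$ or $\{zs,zt\}$. Call these $T$-joins *good*.

Let $F_0$ be the face of $P_B(G_k)$ on which $x_e=1$ for all auxiliary edges. Its vertices correspond to the complements of the subsets of $E(H_k)$ that contain a good $T$-join. Hence the inequalities

$$\sum_{e\in\delta_{H_k}(v)}(1-x_e)\ge1\qquad(v\in T)$$

are valid for $F_0$. Let $F$ be the face of $F_0$ on which they are all tight. Every edge of $H_k$ has an end in $T$. So the vertices of $F$ correspond to the good $T$-joins with degree one at all nodes of $T$. These are the sets $\overline M$, and their complements are cuts.

For the pathwidth, group the nodes of $G_k$ by the faces of $H_k$ from which they arose, assigning each subdividing node to one end of its edge. The groups have bounded size. Let bag $j$ be the union of the groups of all faces that contain $z$ or meet stage $j$. These bags have bounded size, and each group lies in consecutive bags. Adjacent groups share a bag, since every edge of $H_k$ meets $z$ or a stage. So the bags form a path decomposition of bounded width. ∎

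PROOF OF THEOREM 4.1. Let $P$ be $P_B(G_k)$ or $\mathrm{CUT}(G_k)$. Since $F\subseteq\mathrm{CUT}(G_k)\subseteq P_B(G_k)$, the set $F$ is a face of $P$. The correspondence $x^M\leftrightarrow x^{C(M)}$ is affine in both directions.

For any inequality $a^Tx\le\alpha$ valid for $P$, write

$$\sigma(M)=\alpha-a^Tx^{C(M)}\ge0,\qquad\sigma(\mathcal A_j)=\sum_{A\in\mathcal A_j}\sigma(A).$$

Both sides of (4.4) have eight terms, so the same identity holds for $\sigma$. Together with the last assertion of Lemma 4.3, this gives

$$\sigma(M_j)+\sigma(\mathcal A_j)\ge2\sigma(M_{j+1})\qquad(1\le j<k), \tag{4.6}$$

$$\sigma(M_2)-\sigma(\mathcal A_1)\le8\|a\|. \tag{4.7}$$

By Lemma 4.2, the matchings of excess zero determine a face of $F$, and hence of $P$. This face does not contain $x^{C(M_k)}$. Therefore some facet of $P$ contains the face but not $x^{C(M_k)}$. Its primitive inequality has $\sigma(M_k)\ge1$, and by (4.6) it satisfies

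$$\sigma(\mathcal A_j)=0\quad(j<k),\qquad\sigma(M_j)\ge2^{k-j}\quad(j\le k). \tag{4.8}$$

Now (4.7) yields $\|a\|\ge2^{k-5}$. For $k\ge6$ this exceeds one, so $G_k$ is not planar and its crossing number is exactly one. ∎

Adding isolated nodes and using Theorem 2.3, we obtain the order of growth.

**COROLLARY 4.9.** *Over all graphs $G$ with $n$ nodes and crossing number one, the largest $\|a\|$ in a primitive facet defining inequality of $P_B(G)$ is $2^{\Theta(n)}$. The same holds for $\mathrm{CUT}(G)$.* ∎

## 5. The Chvátal rank

A *Chvátal cut* of a rational polyhedron $Q$ is an inequality $a^Tx\le\lfloor\beta\rfloor$, where $a$ is integral and $a^Tx\le\beta$ is valid for $Q$. Put $Q^{(0)}=Q$, and let $Q^{(i+1)}$ be the set of points satisfying all Chvátal cuts of $Q^{(i)}$. The *Chvátal rank* of an inequality with respect to $Q$ is the least $i$ for which it is valid for $Q^{(i)}$, or infinity if there is none.

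Like Chvátal, Cook and Hartmann (1989), we exhibit points that survive successive rounds. The idea of forcing slow progress by showing that useful cuts need large coefficients appears in Rothvoß and Sanità (2017).

**THEOREM 5.1.** *Let $k\ge6$, and let $P$ be $P_B(G_k)$ or $\mathrm{CUT}(G_k)$. Let $Q\supseteq P$ be a polyhedron defined by inequalities $a^Tx\le\alpha$ with $a,\alpha$ integral and $\|a\|\le K$, where $K\ge1$. Then the facet of $P$ constructed in §4 has Chvátal rank at least*

$$\left\lfloor\frac{k-\lceil2\log_2K\rceil}{8}\right\rfloor$$

*with respect to $Q$. In particular, $P_B(G_k)$ has a facet of Chvátal rank at least $\lfloor k/8\rfloor$ with respect to $P_C(G_k)$.*

PROOF. For $2\le j\le k$ put

$$\omega_j=7\sum_{i=1}^{j-1}\Big(\frac23\Big)^{j-1-i}-1,\qquad
p_j=\frac1{\omega_j}\Bigg(\sum_{i=1}^{j-1}\Big(\frac23\Big)^{j-1-i}\sum_{A\in\mathcal A_i}x^{C(A)}-x^{C(M_j)}\Bigg).$$

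Then $6\le\omega_j<20$, and the coefficients in the definition of $p_j$ sum to one. For an inequality $a^Tx\le\alpha$ valid for $P$, with $a$ and $\alpha$ integral, define

$$\varphi_j:=\omega_j(a^Tp_j-\alpha)=\sigma(M_j)-\sum_{i=1}^{j-1}\Big(\frac23\Big)^{j-1-i}\sigma(\mathcal A_i).$$

By (4.6), for $2\le j<k$,

$$\varphi_j-\tfrac32\varphi_{j+1}=\sigma(M_j)+\tfrac32\sigma(\mathcal A_j)-\tfrac32\sigma(M_{j+1})\ge\tfrac12\sigma(M_{j+1}).$$

If $\varphi_{j+1}>0$, then the integer $\sigma(M_{j+1})$ is positive, and so $\varphi_j+1\ge\frac32(\varphi_{j+1}+1)$. By induction,

$$\varphi_j>0\quad\text{implies}\quad\varphi_i+1>(3/2)^{j-i}\ \text{ for }2\le i\le j. \tag{5.2}$$

Let $j_0=8+\lceil2\log_2K\rceil$. We may assume $j_0\le k$, as otherwise there is nothing to prove. If a defining inequality of $Q$ were violated by $p_{j_0}$, then (5.2) would give $\varphi_2+1>(3/2)^{j_0-2}\ge11K$. But $\varphi_2\le8K$ by (4.7). Hence $p_{j_0}\in Q$.

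Next suppose that $p_j\in Q^{(i)}$ and $j+8\le k$. A Chvátal cut $a^Tx\le\alpha$ of $Q^{(i)}$ is valid for $P$ and satisfies $a^Tp_j-\alpha<1$, so $\varphi_j<20$. If it were violated by $p_{j+8}$, then (5.2) would give $\varphi_j>(3/2)^8-1>24$. Hence $p_{j+8}\in Q^{(i+1)}$.

Thus $p_{j_0+8i}\in Q^{(i)}$ whenever $j_0+8i\le k$. By (4.8), every $p_j$ violates the facet defining inequality of §4. Its Chvátal rank is therefore at least $\lfloor(k-j_0)/8\rfloor+1$, as claimed. ∎

## 6. Examples and final remarks

Theorem 3.1 gives a facet for every simple plane graph whose faces are all bounded by 4-cycles. Draw both diagonals in one face, and put a new node, joined to the four corners, into every other face. All degrees are then even. The triangulation $G^\times$ has no nonfacial triangle, because the original graph is simple and bipartite. So the resulting graph, with $n$ nodes say, has the facet $x(E)\le2n-4$. Starting from a 4-cycle we obtain $K_5$, and starting from $K_{2,q}$ we obtain the bicycle $(2q-1)$-wheel.

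Theorem 5.1 shows that a better starting relaxation with small coefficients does not help. One may add to $P_C(G_k)$ all rank inequalities, including those of complete subgraphs, bicycle wheels and §3, and the bound $\lfloor k/8\rfloor$ remains. The Chvátal rank stays $\Omega(k)$ even if all valid integral inequalities with coefficients at most $2^{k/4}$ in absolute value are added.

A graph with one crossing embeds in the projective plane and in the torus, so our lower bounds hold on both surfaces. Chimani, Juhnke-Kubitzke, Nover and Römer (2019, Question 1) ask for linear descriptions of the cut polytopes of graphs with no $H$ minor, where $H$ has one crossing. The graphs $G_k$ have bounded pathwidth, so they all exclude some fixed grid as a minor. For every $H$ containing that grid, such a description needs exponentially large coefficients, in contrast to the cases $H=K_5$ and $H=K_{3,3}$.

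Two questions remain open. We have not characterized the rank facets whose support has one crossing and fewer than $3n-5$ edges. We also do not know whether the Chvátal rank with respect to $P_C(G)$ is $O(n)$ for all graphs with one crossing.
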